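# Network Revenue Management with Limited Switches: Many Markets and a Shared Resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain that reprices its stores on common dates has exponentially many price vectors. The regret bound of Simchi-Levi, Xu and Zhao is then linear unless the switching budget is exponential too. We study $n$ independent markets with $L$ price options each and unknown demand. They share $m$ resources whose inventories are proportional to the horizon $T$. We ask which budget guarantees regret $\tilde O(T^{1/2+\varepsilon})$ for every $n$.

As $\varepsilon\to0$, the budget needed without inventory is between $L-1$ and $L$ times $\log_2(1/\varepsilon)$. For any fixed $m\ge1$ and $L\ge3$, the coefficient is between $\Gamma(L-2)$ and $\Gamma L+O(\sqrt L)$. Here $\Gamma$ is the value of an explicit covering problem, and $3.34<\Gamma<3.59$. Inventory has an additive effect on the budget in one market, but across many markets a single resource has a multiplicative effect.

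The separation becomes unbounded if sales may be reviewed only twice. Without inventory, $2L$ switches then give regret $\tilde O(T^{4/7})$. With one resource, no constant budget does so for every $n$.

## 1. Introduction

We consider price-based network revenue management with unknown demand. A firm chooses among $K$ price vectors over $T$ periods, holds finite stocks of $m$ resources, and may change its price vector at most $s$ times. Simchi-Levi, Xu and Zhao (2019, 2025) identify the worst-case regret as

$$\tilde\Theta\big(T^{1/(2-2^{-\nu})}\big),\qquad \nu=\Big\lfloor\frac{s-m-1}{K-1}\Big\rfloor. \tag{1}$$

This formula separates learning with inventory from learning without it. The separation is additive. Regret $\tilde O(T^{1/2+\varepsilon})$ takes about $(K-1)\log_2(1/\varepsilon)$ switches, and the resources add $m$ more.

Now suppose that the firm has $n$ stores, each with $L$ price options. Then $K=L^n$, although there are only $nL$ distributions to learn. Without inventory, the stores can experiment side by side, and $K$ can essentially be replaced by $L$. It is natural to expect the same improvement with inventory, again at an additive cost.

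We show that the exponential dependence can be removed, but that the cost of inventory is no longer additive. A shared resource makes different stores need experiments of very different lengths, and each length needs its own repricing dates.

### 1.1. Models Considered

Demand in a market depends only on that market's prices. As in (1), a switch is any change of the full price vector, however many markets take part. We consider two forms of feedback.

1. **Unlimited adaptivity** (Section 2): the firm observes demand after every period.
2. **Limited adaptivity** (Section 3): the firm observes past demand at two review dates only.

**1.1.1. Asymptotic regime.** We fix the markets, prices, consumption coefficients and switching budget, and let $T$ and the inventories grow in proportion. Limits in $\varepsilon$ and then in $L$ are taken afterwards.

**1.1.2. Optimality notion.** Regret is the expected revenue loss against the deterministic linear program (DLP), maximized over demand distributions. For $s\ge m$, the DLP value is within $O(\sqrt{T\log T})$ of the revenue of the best $s$-switch policy that knows the distributions (Simchi-Levi et al. 2025, Section 3). Either benchmark then gives the same rates.

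Let $S(\varepsilon;L,m)$ be the least budget under which regret $\tilde O(T^{1/2+\varepsilon})$ is attainable in every system with $L$ options per market and $m$ resources, whatever the number of markets.

### 1.2. Main Results

For $x\in(0,1)$ and $y\in[0,1]$, define

$$\kappa(x,y)=\log_2\max\Big\{1,\ 2\min\Big(\frac yx,\frac{1-y}{1-x}\Big)\Big\}.$$

With $\mu$ ranging over finite nonnegative measures, let

$$\Gamma=\inf\Big\{\mu([0,1]) : \int\kappa(x,y)\,\mu(dy)\ge1\ \text{ for all }x\in(0,1)\Big\}. \tag{2}$$

We show that $3.34<\Gamma<3.59$. The table gives the budget per unit of $\log_2(1/\varepsilon)$ as $\varepsilon\to0$, for $L\ge3$. Its first row comes from (1), and its second row is proved in Section 2.

| | No inventory | Fixed $m\ge1$ |
|---|---|---|
| One market | $L-1$ | $L-1$ |
| Any number of markets | between $L-1$ and $L$ | between $\Gamma(L-2)$ and $\Gamma L+O(\sqrt L)$ |

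The lower limit of $S(\varepsilon;L,m)/S(\varepsilon;L,0)$ therefore exceeds $1$ for $L\ge3$ and exceeds $2$ for $L\ge5$. Its lower and upper limits both tend to $\Gamma$ as $L\to\infty$. The hard instances have one resource and $O(\log^2(1/\varepsilon))$ markets, with two products in each market.

Our upper bound also gives regret $\tilde O(\sqrt T)$ with $m+O(L\log\log T)$ switches. For the same rate, (1) asks for order $L^n\log\log T$ switches.

With two reviews, any $L\ge2$ and any $m\ge1$, the budget needed for regret $\tilde O(T^{4/(7-4\zeta)})$ lies between $(L-1)\log_2(1/\zeta)-O(L)$ and $L\log_2(1/\zeta)+m$, for small $\zeta>0$. It diverges as $\zeta\to0$, whereas $2L$ switches suffice at $\zeta=0$ without inventory.

### 1.3. Other Related Literature

The closest work is Simchi-Levi et al. (2019) and its revision (2025). They build on the blind network model of Besbes and Zeevi (2012) and on the inventory-free results of Simchi-Levi and Xu (2019). Our results do not contradict (1), since we require a budget that is independent of $K=L^n$.

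Our feedback is of the semi-bandit type, which Sankararaman and Slivkins (2018) study with knapsacks but with no switching limit. Cheung et al. (2017) and Dong et al. (2020) exploit demand structure to save switches, without inventory. Li et al. (2024) limit the number of LP solves rather than the number of action changes. We know of no earlier lower bound in which one resource multiplies the switching budget.

We borrow several ideas:

- Exploring an action according to its largest weight in a plausible LP solution comes from Badanidiyuru et al. (2013) and the two-stage LP method of Simchi-Levi et al. (2025).
- The inventory-free schedule is that of Cesa-Bianchi et al. (2013) and Perchet et al. (2016).
- Perturbing an instance with tied actions at a stopping time follows Gao et al. (2019) and Simchi-Levi and Xu (2019).
- Writing revenue loss in terms of dual prices is standard.

The new ingredients are the family of hard instances and the reduction, in both directions, to the covering problem (2).

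### 1.4. Mathematical Notations

We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. The notation $\tilde O$ hides powers of $\log T$ and constants that depend on neither $T$ nor the demand distributions.

## 2. Unlimited Adaptivity

### 2.1. Definition of Problems

In each period, market $j\in[n]$ posts one of $L\ge2$ local price vectors, called options. An *arm* is a pair $e=(j,l)$ of a market and an option. Each product has Bernoulli demand, whose unknown mean depends on the option posted in its market. Given the prices, demands are independent across products and periods.

We choose units so that, in one period, a market earns at most $1$ and consumes at most $1$ of each resource. The initial inventories satisfy $\mathbf B\ge bT$ for a constant $b\in(0,1]$.

Selling stops in the first period in which cumulative demand for some resource exceeds its inventory, and that period earns nothing. Let $\tau$ be this period, or $T$ if there is none. For the analysis, prices and demands continue to be generated until $T$, but earn nothing after $\tau$. Any policy can be extended in this way within its budget.

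Policies may randomize, and must respect the budget on every sample path. Let $Y_e(t)$ count the periods up to $t$ in which arm $e$ is used. A *block* is a maximal run of periods with the same full price vector, so there are at most $s+1$ blocks.

### 2.2. Overview of Results

Let $\mathbf r$ be the vector of mean revenues of the arms, and let $C$ be the matrix of their mean consumptions. The DLP over the $L^n$ price vectors depends only on the marginal frequencies of the arms. Its value is

$$J=T\max\{\mathbf r\cdot\mathbf x:\ \mathbf x\in X,\ C\mathbf x\le\mathbf B/T\},$$

where

$$X=\Big\{\mathbf x\ge0:\ \text{for some }x_0\in[0,1],\ \ \sum_l x_{(j,l)}=x_0\text{ for every }j\Big\}.$$

The *loss* of a policy is $J$ minus its expected revenue.

We denote the target regret by $R$ and write

$$T=R^{2-\delta}. \tag{3}$$

Thus $R=T^{1/2+\varepsilon}$ corresponds to $\delta=4\varepsilon/(1+2\varepsilon)$.

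The following heuristic motivates both proofs. Suppose that the per-period value of a plan is known to within $R^{d-1}$, and that no plausible plan uses a certain arm more than a fraction $R^{-u}$ of the time. Testing that arm for $R^{2-a}$ periods is affordable if $a\ge u+d$. The test is accurate enough for a later level $d'$ if $a\le2(u+d')$. Without inventory only $u=0$ matters, and $L$ tests halve $d$. With a shared resource, many values of $u$ occur at once, and one calendar must serve them all. Problem (2) measures the cost of doing so.

**Proposition 1.** *The infimum in (2) is attained by a measure on $(0,1)$, and $3.34<\Gamma<3.59$.*

*Proof of Proposition 1.* Splitting the integral at $y=x$ gives

$$\int_0^1\kappa(x,y)\,dy=\big(x+(1-x)\big)\int_{1/2}^1\log_2(2t)\,dt=1-\frac1{2\ln2}.$$

A multiple of Lebesgue measure is therefore feasible, with mass below $3.59$. Each $\kappa(x,\cdot)$ is continuous and vanishes at $0$ and $1$. So weak compactness gives a minimizer, and it has no mass at the endpoints.

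For $y\in(0,1)$, extend $\kappa$ continuously by $\kappa(0,y)=(\log_2(2-2y))^+$ and $\kappa(1,y)=(\log_2 2y)^+$. By dominated convergence, the minimizer satisfies the constraints at $x=0$ and $x=1$ too. Hence it integrates

$$F(y)=\tfrac14\kappa(0,y)+\tfrac14\kappa(1,y)+\tfrac12\int_0^1\kappa(x,y)\,dx$$

to at least $1$. We have $F(y)=F(1-y)$. For $y\le1/2$,

$$\ln 2\int_0^1\kappa(x,y)\,dx=\int_0^y\ln\frac{2(1-y)}{1-x}\,dx+\int_y^{2y}\ln\frac{2y}{x}\,dx=2y+\ln(1-y).$$

So $F(y)\ln2=\frac14\ln2+\frac34\ln(1-y)+y$. This is largest at $y=1/4$, where it is below $0.207526$. Thus $\Gamma\ge\ln2/0.207526>3.34$. □

### 2.3. Lower Bounds

**The hard instances.** Fix $\delta\in(0,1/2)$ and a finite set $U\subset(0,1/4]$ with $n=|U|\ge2$. There is one market for each $u\in U$. It sells two products, each using one unit of a single resource with inventory $B=nT$. If $m>1$, we take $m$ identical copies of that resource.

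Option $l$ posts the prices $(2-g_l,\,2+g_l)$, where $g_l=1+(l-1)/L$. These units differ from those of Section 2.1 by constant factors. The demand means

$$\frac\alpha2-\frac{r-2\alpha}{2g_l}\qquad\text{and}\qquad\frac\alpha2+\frac{r-2\alpha}{2g_l}$$

give an arm mean consumption $\alpha$ and mean revenue $r$.

Let $R$ be given by (3), and put $c_u=R^{u-1/3}$ for $u\ge0$. The reference distribution $P_0$ has

$$\alpha_{(u,1)}=1-\frac{c_0}n,\qquad \alpha_{(u,l)}=1-\frac{c_0}n+c_u\quad(l\ge2),\qquad r_e=\alpha_e+1.$$

Posting option 1 everywhere leaves $c_0T$ spare units in expectation, and the other arms compete for them. For $e=(u,l)$ with $l\ge2$, let $V_e(t)=c_uY_e(t)$. Let $V(t)$ be the sum of these quantities, and define

$$\sigma_d=\min\{t:V(t)\ge c_0R^{2-d}\},$$

with $\sigma_d=\infty$ if there is no such period.

For $|\Delta|\le1/2$, let $P_{e,\Delta}$ be obtained from $P_0$ by adding $\Delta$ to $r_e$. We take $T$ large enough that all demand means lie in $[1/5,4/5]$.

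**Lemma 1.** *Let $e=(u,l)$ with $l\ge2$. Every policy satisfies the following.*

*(a) Under $P_{e,\gamma c_u}$ with $0<\gamma\le1/2$, the loss is at least $\gamma\,\mathbb E[V(T)-V_e(T)]-3n$.*

*(b) Under $P_{e,-\Delta}$ with $0<\Delta\le1/2$, the loss is at least $\Delta\,\mathbb E[Y_e(T)]-2n$.*

*(c) Under $P_0$, the loss is at least $\mathbb E[(c_0T-V(T))^+]-O(\sqrt T)$.*

*Proof of Lemma 1.* Let $D$ be the total demand for the resource through period $\tau$, so that $B-D\ge-2n$. We can write

$$D=(n-c_0)\tau+V(\tau)+Z, \tag{4}$$

where $Z$ is a stopped martingale with bounded increments. Thus $\mathbb EZ=0$ and $\mathbb E|Z|=O(\sqrt T)$. By optional stopping, the expected revenue under $P_{e,\Delta}$ is at most $\mathbb E[D+n\tau+\Delta Y_e(\tau)]$.

(a) Use $e$ for a fraction $c_0/c_u$ of the horizon, and option 1 otherwise. This is feasible for the DLP, so $J\ge B+nT+\gamma c_0T$. Subtracting the revenue bound and using (4), the loss is at least

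$$(1+\gamma)\,\mathbb E[B-D]+\big(n-\gamma(n-c_0)\big)\,\mathbb E[T-\tau]+\gamma\,\mathbb E[V(\tau)-V_e(\tau)].$$

The first term is at least $-3n$. The middle coefficient is at least $\gamma n$, and $V-V_e$ grows by at most $n$ per period. This proves (a).

(b) Giving the spare units to an arm of another market shows that $J\ge B+nT$. The loss is therefore at least $\mathbb E[B-D+n(T-\tau)+\Delta Y_e(\tau)]$. Now use $Y_e(T)-Y_e(\tau)\le T-\tau$.

(c) The same calculation shows that the loss is at least $\mathbb E[B-D]$. By (4), $(c_0T-V(T))^+\le(B-D+2n)+|Z|$. Taking expectations proves (c). □

We next record a change of measure. Generate each arm's demands from its own tape of independent samples, as in Slivkins (2019). Suppose that an event $E$ is determined by the first $\lfloor\Delta^{-2}\rfloor$ entries of the tape of $e$, the other tapes, and the policy's random seed. Each entry consists of two Bernoulli variables. The perturbation moves each mean by at most $|\Delta|/2$, so each has $\chi^2$-divergence at most $2\Delta^2$. The Cauchy–Schwarz inequality gives

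$$P_0(E)^2\le(1+2\Delta^2)^{2/\Delta^2}P_{e,\Delta}(E)\le\exp(4)\,P_{e,\Delta}(E). \tag{5}$$

Let $\rho(t)$ be the last period whose demand the policy has seen when it fixes the price of period $t$. In this section $\rho(t)=t-1$. The next lemma also covers the policies of Section 3, for which $\rho(t)$ can be much earlier.

**Lemma 2.** *Suppose that a policy has regret $\tilde O(R)$, and fix $\delta<d<d'<2/3$. With $P_0$-probability tending to one as $T\to\infty$, we have $\sigma_d\le T$ and*

$$Y_{(u,l)}(\rho(\sigma_d))>R^{2-2(u+d')}\qquad\text{for all }u\in U,\ l\ge2.$$

*Proof of Lemma 2.* The regret is $o(c_0T)$, because $c_0T=R^{5/3-\delta}$. By Lemma 1(c) and Markov's inequality, $V(T)\ge c_0T/2$ with probability tending to one. Since $d>\delta$, this implies $\sigma_d\le T$ for large $T$.

Fix $e=(u,l)$ with $l\ge2$. Put $\gamma=R^{d'-2/3}$ and $\Delta=\gamma c_u=R^{u+d'-1}$. Both tend to zero. Let

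$$E=\{\sigma_d\le T,\ Y_e(\rho(\sigma_d))\le\Delta^{-2}\}.$$

Split $E$ into $E_+$, on which $V_e(\sigma_d)\le V(\sigma_d)/2$, and the remainder $E_-$. On $E$, the policy fixes all prices through $\sigma_d$ having seen at most $\lfloor\Delta^{-2}\rfloor$ entries of the tape of $e$. So (5) applies to both parts.

Apply Lemma 1(a) to $E_+$ and Lemma 1(b) to $E_-$, noting that $\Delta Y_e=\gamma V_e$. In each case,

$$\tfrac12R^{1+d'-d}\,P_{e,\pm\Delta}(E_\pm)=\tfrac12\gamma c_0R^{2-d}\,P_{e,\pm\Delta}(E_\pm)\le\tilde O(R).$$

Both probabilities tend to zero, and (5) gives $P_0(E)\to0$. A union bound over the arms finishes the proof. □

**Theorem 1.** *For every $L\ge3$ and $m\ge1$,*

$$\liminf_{\varepsilon\to0}\frac{S(\varepsilon;L,m)}{\log_2(1/\varepsilon)}\ge\Gamma(L-2).$$

*This holds already for the instances above with $O(\log^2(1/\varepsilon))$ markets.*

*Proof of Theorem 1.* Take $\varepsilon$ small, and set $\delta=4\varepsilon/(1+2\varepsilon)$ and $\eta=1/\log_2(1/\delta)$. Let

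$$U=\{2\delta(1+\eta)^i:i=0,1,\dots\}\cap(0,1/4].$$

Then $|U|=O(\log^2(1/\varepsilon))$. Suppose that an $s$-switch policy has regret $\tilde O(R)$. Apply Lemma 2 to every $d\in U$, with $d'=(1+\eta)d$. Fix a large $T$ with $\log_R(s+1)\le4\eta\delta$, and a sample path on which all these conclusions hold.

*Step 1: the blocks form a cover.* Write the length of block $j$ as $R^{2-a_j}$. Write the value of $V$ at its end as $c_0R^{2-d_j}$, allowing $d_j=\infty$. We claim that, for all $u,d\in U$, at least $L-2$ blocks satisfy

$$d<d_j,\qquad u+d_j\le a_j\le2(1+\eta)(u+d). \tag{6}$$

Indeed, each arm $(u,l)$ with $l\ge2$ is used in some block that starts before $\sigma_d$ and has length at least $R^{2-2(u+d')}/(s+1)$. Since $u\ge2\delta$, this gives the upper bound on $a_j$. That block adds at least $c_uR^{2-a_j}$ to $V$, which gives $d_j\le a_j-u$.

These $L-1$ blocks are distinct, because market $u$ posts only one option in a block. At most one of them contains $\sigma_d$. The others end before $\sigma_d$, and so have $d_j>d$. This proves the claim.

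*Step 2: integrate over scales.* Keep only the blocks with $0<d_j<a_j$, and put $y_j=d_j/a_j$. Fix $x\in(0,1)$ and write $\underline x=\min(x,1-x)$.

For $z\in[2\delta/\underline x,\,1/4]$, round $xz$ down to $d\in U$ and $(1-x)z$ down to $u\in U$. Each rounding loses at most a factor $1+\eta$. By (6), the point $z$ lies in at least $L-2$ of the intervals

$$\Big[\frac{a_j}{2(1+\eta)},\ (1+\eta)\,a_j\min\Big(\frac{y_j}x,\frac{1-y_j}{1-x}\Big)\Big].$$

On the $\log_2$ scale, interval $j$ has length at most $\kappa(x,y_j)+3\eta$. Integrating with respect to $\log_2z$ gives

$$\sum_j\kappa(x,y_j)+3\eta(s+1)\ \ge\ (L-2)\log_2\frac{\underline x}{8\delta}\qquad\text{for all }x\in(0,1). \tag{7}$$

*Step 3: pass to the limit.* Let $\Lambda$ be the lower limit in the theorem, which we may assume is finite. Take a sequence $\varepsilon\to0$ that attains it, with $s=S(\varepsilon;L,m)$. Place mass $1/\log_2(1/\varepsilon)$ at each $y_j$. A subsequence of these measures converges weakly to a measure $\mu$ on $[0,1]$ of mass at most $\Lambda$. By (7), $\int\kappa(x,y)\,\mu(dy)\ge L-2$ for every $x\in(0,1)$. Hence $\Lambda\ge\Gamma(L-2)$. □

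For comparison, we include the inventory-free bound. It is a form of the result of Simchi-Levi and Xu (2019).

**Proposition 2.** *For $L\ge2$, $\ \liminf_{\varepsilon\to0}S(\varepsilon;L,0)/\log_2(1/\varepsilon)\ge L-1$.*

*Proof of Proposition 2.* Take one market as above, with no resource and with $(\alpha,r)=(1,2)$ for every option. Suppose that the regret is $\tilde O(R)$. Fix $\eta\in(0,1)$ and $d\in[\delta,1/4]$, and put $\Delta=R^{(1+\eta)d-1}$.

Consider the event that a given option is used at most $\Delta^{-2}$ times by time $R^{2-d}$. If that option's mean revenue is raised by $\Delta$, this event costs at least $R^{1+\eta d}/2$ for large $T$. By (5), its probability in the tied instance tends to zero.

Apply this to each $d_k=\delta(2+2\eta)^k\le1/4$, $k\ge0$. With probability tending to one, every option is used in each of the disjoint windows $(R^{2-d_{k+1}},R^{2-d_k}]$. Hence

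$$s\ge(L-1)\,\frac{\log_2(1/(4\delta))}{\log_2(2+2\eta)}.$$

Now let $\eta\to0$ and $\varepsilon\to0$. □

### 2.4. Upper Bounds

We first show that a covering condition of the form (6) is also sufficient.

**Definition 1.** A *schedule* consists of levels $1=d_0>d_1=\frac12>\dots>d_M=\delta>0$ and finite lists $A_1,\dots,A_M$ of real numbers, with the following properties.

1. The list $A_1$ consists of $L$ copies of $1$. Every $a\in A_k$ satisfies $a\ge d_{k-1}$.
2. Whenever $k\ge2$, $u\ge0$ and $u+d_k<1/2$, there are at least $L$ entries $a\in A_i$, counted over $2\le i\le k$, such that

$$u+d_{i-1}\le a\le2(u+d_k). \tag{8}$$

Its *size* $N$ is the total number of entries.

Given a schedule and $T\ge2$, define $R$ by (3), and set

$$\beta=\frac b{nL},\qquad\lambda=\frac\beta{nN},\qquad\ell=\ln\big(2nL(m+1)T\big),\qquad\omega_k=nL\sqrt{2\ell/\lambda}\;R^{d_k-1}.$$

For a full price vector $p$, let $\boldsymbol\chi_p$ be the indicator vector of its $n$ arms.

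**Algorithm 1.** Start with $X_0=X$. For each round $k=1,\dots,M$:

1. Compute the weights $w_{k-1}(e)=\max\{x_e:\mathbf x\in X_{k-1}\}$.
2. For each $a\in A_k$ in turn, run a slot of $\lfloor\lambda R^{2-a}\rfloor$ periods. Call $e$ *eligible* if $w_{k-1}(e)\ge\beta R^{d_{k-1}-a}$. At the start of the slot, each market picks its least used eligible arm, and keeps it for the whole slot.
3. Compute the empirical means $\hat{\mathbf r}$ and $\hat C$ from all data so far, taking them to be zero for unused arms. With the current counts $Y_e$, set $W_k(\mathbf x)=\sum_ex_e\sqrt{2\ell/(Y_e+1)}$.
4. Let $v_k$ be the maximum of $\hat{\mathbf r}\cdot\mathbf x$ over $\{\mathbf x\in X_{k-1}:\hat C\mathbf x\le\mathbf B/T+\omega_k\}$. Let $X_k$ consist of the points of this set with $\hat{\mathbf r}\cdot\mathbf x\ge v_k-4n\omega_k/b$.

After round $M$, let $\mathbf B'$ and $T'$ be the remaining inventory and time. Writing $\mathbf y=\sum_py_p\boldsymbol\chi_p$, find a basic optimal solution of

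$$\max_{y_p\ge0}\ \hat{\mathbf r}\cdot\mathbf y-W_M(\mathbf y)\quad\text{s.t.}\quad\hat C\mathbf y+W_M(\mathbf y)\le\frac{\mathbf B'}T-\omega_M,\quad\sum_py_p\le\frac{T'}T. \tag{9}$$

Post each $p$ for $\lfloor Ty_p\rfloor$ consecutive periods, and then hold the last price vector. If any step cannot be carried out, hold the current price vector until the end.

**Theorem 2.** *For every schedule, Algorithm 1 makes at most $N+m$ switches and reads demand data only at the ends of its $M$ rounds. Its regret is at most*

$$49\,n^3(L/b)^{3/2}\sqrt{N\ell}\;T^{1/(2-\delta)}+(m+3)n.$$

*Proof of Theorem 2.* Program (9) has $m+1$ constraints, so a basic solution uses at most $m+1$ price vectors. This gives the switch count. Step 2 of the algorithm uses only weights and counts, so it needs no new demand data. The slots last at most $N\lambda T\le bT/(2n)$ periods in total. Hence no stock-out occurs during them, and $\mathbf B'\ge bT/2$.

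Call the history *good* if, at the end of every round, every empirical mean of every arm $e$ is within $\sqrt{2\ell/(Y_e+1)}$ of its true value. Hoeffding's inequality on the tapes, with a union bound, shows that this fails with probability at most $1/T$. Failure contributes at most $n$ to the regret, so we assume a good history.

Put $v=J/T\le n$. Every $\mathbf x\in X$ with $x_0\le b/n$ is feasible, and revenues are nonnegative. So some optimal $\mathbf x^*$ has $x_0^*\ge b/n$. In each market it gives some arm weight at least $\beta$.

*Step 1: accuracy.* We prove by induction that $\mathbf x^*\in X_k$, and that every $\mathbf x\in X_k$ satisfies

$$W_k(\mathbf x)\le\omega_k,\qquad C\mathbf x\le\mathbf B/T+2\omega_k,\qquad\mathbf r\cdot\mathbf x\ge v-6n\omega_k/b. \tag{10}$$

For $k=0$, this holds because $W_0\le n\sqrt{2\ell}\le\omega_0$ on $X$. Suppose that it holds before round $k$. Since $\mathbf x^*\in X_{k-1}$ and $a\ge d_{k-1}$, every market has an eligible arm in every slot of the round.

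Take an arm $e$ with $w_{k-1}(e)=R^{-u}>0$, and let $h=\lfloor\lambda R^{2-2(u+d_k)}\rfloor$. By the end of round $k$, there have been $L$ slots of length at least $h$ in which $e$ was eligible. If $u+d_k\ge1/2$, these are the slots of round 1. Otherwise they are supplied by (8), because weights never increase.

Suppose that $e$ has still been used fewer than $h$ times. Then, in the market of $e$, each of these slots went to an arm with fewer than $h$ uses before the slot and at least $h$ after it. This gives $L$ distinct arms other than $e$ in one market, which is impossible. Therefore

$$Y_e+1\ge\lambda\,w_{k-1}(e)^2R^{2-2d_k}.$$

Summing over the $nL$ arms gives $W_k\le\omega_k$ on all of $X_{k-1}$.

It follows that $\mathbf x^*$ lies in the set that defines $v_k$, and that every point of this set has $C\mathbf x\le\mathbf B/T+2\omega_k$. Such a point becomes feasible for the DLP after division by $1+2\omega_k/b$. Hence

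$$v-\omega_k\le\hat{\mathbf r}\cdot\mathbf x^*\le v_k\le v+2n\omega_k/b+\omega_k.$$

These inequalities give $\mathbf x^*\in X_k$ and the last part of (10).

*Step 2: the experiments fit inside a nearly optimal plan.* Index the $nN$ pairs of a slot and a market by $i$. Suppose that pair $i$ uses arm $e$ for $t_i$ periods in round $k$. Choose $\mathbf x^i\in X_{k-1}$ with $x^i_e=w_{k-1}(e)$, and put $\theta_i=t_i/(Tw_{k-1}(e))$. Write $\omega=\omega_M$. Eligibility gives

$$\theta_i\le\frac\lambda\beta R^{\delta-d_{k-1}}=\frac1{nN}\cdot\frac\omega{\omega_{k-1}}. \tag{11}$$

In particular $\sum_i\theta_i\le1$, and we can define

$$\bar{\mathbf x}=\sum_i\theta_i\mathbf x^i+\Big(1-\sum_i\theta_i\Big)\mathbf x^*\in X.$$

By (10), (11) and $W_M\le W_{k-1}$,

$$W_M(\bar{\mathbf x})\le2\omega,\qquad C\bar{\mathbf x}\le\mathbf B/T+4\omega,\qquad\mathbf r\cdot\bar{\mathbf x}\ge v-12n\omega/b.$$

Let $T\mathbf z$ be the vector of arm counts after round $M$. By construction, $\bar{\mathbf x}\ge\mathbf z$.

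*Step 3: the final phase.* The slots earned exactly $T\hat{\mathbf r}\cdot\mathbf z$ and left exactly $\mathbf B'=\mathbf B-T\hat C\mathbf z$. Put $\mathbf y=\bar{\mathbf x}-\mathbf z$. It is nonnegative and has the same total, at most $T'/T$, in every market. So it is a nonnegative combination of the $\boldsymbol\chi_p$ that meets the time constraint of (9). Moreover,

$$\hat C\mathbf y+W_M(\mathbf y)\le\mathbf B'/T+8\omega.$$

Let $\xi=18\omega/b$. If $\xi>1$, the regret is at most $nT\le34nT\omega/b$. Otherwise $(1-\xi)\mathbf y$ is feasible for (9), because $\mathbf B'/T\ge b/2$. The value of (9) plus $\hat{\mathbf r}\cdot\mathbf z$ is then at least

$$\mathbf r\cdot\bar{\mathbf x}-4\omega-\xi n\ \ge\ v-34n\omega/b.$$

On a good history, (9) underestimates revenue and overestimates consumption. The final plan therefore leaves an expected margin of at least $T\omega\ge n\sqrt{T\ell}$ in every resource. By Hoeffding's inequality, it stocks out before completion with probability at most $1/T$, which costs at most $n$. Rounding costs at most $(m+1)n$.

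The regret is thus at most $34nT\omega/b+(m+3)n$. Substituting $T\omega=n^2L^{3/2}\sqrt{2N\ell/b}\,R$ finishes the proof. □

It remains to build a short schedule from a solution of (2).

**Theorem 3.** *There are constants $K_L=\Gamma L+O(\sqrt L)$ such that, for every $L\ge2$ and $\delta\in(0,1/2)$, some schedule ending at $\delta$ has size at most $L+K_L\log_2(1/\delta)$. In particular, for $0<\varepsilon<1/6$,*

$$S(\varepsilon;L,m)\le m+L+K_L\log_2(1/\varepsilon).$$

*Proof of Theorem 3.* Let $\mu$ be the minimizer from Proposition 1, and let $H=\lceil\sqrt L\rceil+7$. For $h\in[H]$, let $y_h\in(0,1)$ be the $(h-\frac12)/H$ quantile of $\mu/\Gamma$. Every interval $I$ contains at least $H\mu(I)/\Gamma-1$ of these points, counted with multiplicity.

The function $\kappa(x,\cdot)$ takes values in $[0,1]$, and its superlevel sets are intervals. Integrating over those sets gives

$$\sum_{h=1}^H\kappa(x,y_h)\ge H/\Gamma-1 \tag{12}$$

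for $x\in(0,1)$. By continuity, (12) also holds at $x=1$.

Put $\theta=(H/\Gamma-1)/(L+H)$ and $G=\{2^{-i\theta}:i\ge1\}\cap(\delta,1)$. The levels are $1$, $\frac12$, the points of $G$ below $\frac12$, and finally $\delta$. The list $A_1$ is as prescribed. For each $f\in G$, put the $H$ entries $f/y_h$ in the round that starts at level $\min(f,\frac12)$.

To check (8), let $z=u+d_k<1/2$ and $x=d_k/z$. The entry $f/y_h$ belongs to one of the rounds $2,\dots,k$ and satisfies (8) whenever

$$\max\Big\{xz,\ \frac{(1-x)z\,y_h}{1-y_h}\Big\}<f<2y_hz.$$

This interval is contained in $(\delta,1)$, and its length on the $\log_2$ scale is $\kappa(x,y_h)$. So it contains at least $\kappa(x,y_h)/\theta-1$ points of $G$. By (12), the total over $h$ is at least $(H/\Gamma-1)/\theta-H=L$.

The size of the schedule is at most $L+(H/\theta)\log_2(1/\delta)$. We therefore take

$$K_L=\frac H\theta=\frac{\Gamma H(L+H)}{H-\Gamma}=\Gamma L+O(\sqrt L).$$

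The bound on $S$ follows from Theorem 2 with $\delta=4\varepsilon/(1+2\varepsilon)\ge\varepsilon$. □

Taking $\delta=1/\ln T$ in Theorems 2 and 3 gives regret $\tilde O(\sqrt T)$ with at most $m+L+K_L\log_2\ln T$ switches, for every $n$.

Without inventory, standard batched elimination needs fewer switches.

**Proposition 3.** *If $m=0$, then for every $\nu\ge1$ some policy makes at most $\nu L$ switches, reads demand data $\nu$ times, and has regret $\tilde O(T^{1/(2-2^{-\nu})})$. Hence $\limsup_{\varepsilon\to0}S(\varepsilon;L,0)/\log_2(1/\varepsilon)\le L$.*

*Proof of Proposition 3.* Take $\delta=2^{-\nu}$ in (3). Round $k\in[\nu]$ has $L$ slots of length $t_k=\lceil R^{2-2^{1-k}}\rceil$. Each market uses only its surviving options, and uses each in at least one slot. It then discards the options whose empirical mean in that round is more than $2\sqrt{\ell/t_k}$ below the best.

With probability at least $1-O(1/T)$, a best option always survives in each market, and the survivors of round $k$ have gaps at most $4\sqrt{\ell/t_k}=\tilde O(R^{2^{-k}-1})$. Every round then costs $\tilde O(R)$. Holding one survivor per market after round $\nu$ costs $\tilde O(TR^{\delta-1})=\tilde O(R)$. □

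## 3. Limited Adaptivity

### 3.1. Definition of Problems

Simchi-Levi et al. (2019, Section 1.2) describe an equivalence between limits on switches and limits on adaptivity. Their algorithm with $\nu=2$ has three stages and attains regret $\tilde O(T^{4/7})$ with $2(K-1)+m+1$ switches. We ask how many switches three stages need when there are many markets.

A *two-review policy* first chooses a date $\rho_1$ and all prices up to it. After seeing the demands through $\rho_1$, it chooses a date $\rho_2\ge\rho_1$ and the prices up to that date. After seeing the demands through $\rho_2$, it chooses all remaining prices. Thus $\rho(t)$ is the largest of $0,\rho_1,\rho_2$ that is below $t$.

Throughout this section $0<\zeta\le1/88$ and $\delta=\frac14+\zeta$, so that $R=T^{4/(7-4\zeta)}$.

### 3.2. Upper Bounds

**Theorem 4.** *For all $L\ge2$, $m$ and $n$, some two-review policy with at most $m+L\log_2(1/\zeta)$ switches has regret $\tilde O(T^{4/(7-4\zeta)})$.*

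*Proof of Theorem 4.* Use the levels $1,\frac12,\delta$. Let $A_2$ contain $L$ copies of $\frac12+2^i\zeta$ for each $i=1,\dots,\lceil\log_2(1/(4\zeta))\rceil$.

For $0\le u<1/4$, the least $i\ge1$ with $2^i\zeta\ge u$ lies in this range and satisfies $2^i\zeta\le2u+2\zeta$. These two inequalities are (8). The size is at most $L\log_2(1/\zeta)$, and Theorem 2 applies with $M=2$. □

Since the bound in Theorem 2 is explicit, we may take $\zeta=1/\ln T$. So two reviews still allow regret $\tilde O(T^{4/7})$ if the budget may grow as $m+O(L\log\log T)$.

### 3.3. Lower Bounds

**Theorem 5.** *Let $L\ge2$ and $m\ge1$. There is a system with $n=1+\lfloor\log_2(1/(44\zeta))\rfloor$ markets in which every two-review policy with a constant budget $s$ and regret $\tilde O(T^{4/(7-4\zeta)})$ has*

$$s\ge(L-1)n-1.$$

*Proof of Theorem 5.* Use the instances of Section 2.3 with $U=\{u_0,\dots,u_{n-1}\}$, where $u_i=(11\cdot2^i-10)\zeta\le1/4$. Then $u_0=\zeta$ and $u_{i+1}=2u_i+10\zeta$. Each statement about the sample path below holds with $P_0$-probability tending to one.

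Let $e=(\zeta,2)$. The law of $Y_e(\rho_1)$ does not depend on the demand distributions. Lemma 1(b) with $\Delta=1/2$ shows that its mean is $\tilde O(R)$. Hence $Y_e(\rho_1)\le R^{1+2\zeta}$.

Apply Lemma 2 with $d=\frac12-3\zeta$ and $d'=\frac12-2\zeta$. It gives $Y_e(\rho(\sigma_d))>R^{1+2\zeta}$. So $\rho(\sigma_d)=\rho_2$, which means $\rho_2<\sigma_d$. Therefore $V(\rho_2)<c_0R^{3/2+3\zeta}$, and

$$Y_{(u,l)}(\rho_2)<R^{3/2-u+3\zeta}\qquad(u\in U,\ l\ge2).$$

Apply Lemma 2 again, with $d=\frac14+2\zeta$ and $d'=\frac14+3\zeta$. Since $\rho(\sigma_d)\le\rho_2$,

$$Y_{(u,l)}(\rho_2)>R^{3/2-2u-6\zeta}\qquad(u\in U,\ l\ge2).$$

Now consider the blocks of the price path restricted to periods $1,\dots,\rho_2$. There are at most $s+1$ of them, and $s+1\le R^\zeta$ for large $T$. So each arm $(u_i,l)$ with $l\ge2$ is used in a block whose length lies in

$$\big(R^{3/2-2u_i-7\zeta},\ R^{3/2-u_i+3\zeta}\big).$$

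These ranges are disjoint for different $i$, because $u_{i+1}=2u_i+10\zeta$. For a fixed $i$, different options occupy different blocks. There are therefore at least $(L-1)n$ blocks. □

### 3.4. Implications

By Proposition 3, two reviews and $2L$ switches give regret $\tilde O(T^{4/7})$ in any number of markets without inventory. By Theorem 5, with one shared resource, every constant budget fails to give that rate for some number of markets. Extra switches keep lowering the worst-case exponent even though they bring no extra reviews. When reviews are unrestricted, Theorems 1 and 3 show that the resource multiplies the budget needed for rates near $\sqrt T$ by a factor that tends to $\Gamma$ as $L$ grows.

Three restrictions remain. Both lower bounds let the number of markets grow as the target exponent approaches its limit, and both use two products per market. Theorem 1 gives no separation for $L=2$, although Theorem 5 does. Finally, problem (2) defines $\Gamma$ exactly, but we have located its value only within the interval of Proposition 1.
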